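# A Short Proof of the PAC-Bayes Bound for Adversarial Risk in Stochastic Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mustafa et al. (2024) bound the adversarial risk of a smoothed stochastic classifier in terms of its certified error on the training data. Their proof imports the randomized smoothing certificate and the PAC-Bayes-kl inequality with constant $2\sqrt n$. The most laborious part of the complete argument is this constant, whose standard derivation needs Stirling's formula, an integral comparison, and a numerical check of small sample sizes. We give a short, self-contained proof of the same theorem that needs none of these. The relevant exponential moment is the trace of a matrix that is triangular in a polynomial basis, and one telescoping sum shows that its square is at most $3n+1$ for every $n\ge1$.

## 1 INTRODUCTION

A classifier deployed against an adversary must withstand perturbations of inputs that it has never seen. Certifying the training points does not establish this, since robustness may fail to generalize. Mustafa et al. (2024) addressed the problem by combining randomized smoothing (Cohen et al., 2019) with PAC-Bayes analysis. Their main theorem leads to non-vacuous adversarial risk certificates for deep stochastic networks.

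The published proof is brief because it quotes two results. Verifying it from first principles takes a comparison of shifted Gaussians, a change of measure, and the inequality

$$\xi_n:=\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\le 2\sqrt n. \tag{1}$$

The first two ingredients can each be written in a few lines. The technical work lies in (1), which is usually proved by analytic estimates of the individual summands.

In this paper, we prove the theorem without estimating any summand. We read $\xi_n$ as a trace, change basis, and square. This gives (1) by finite algebra, for all sample sizes at once. The other two ingredients follow classical arguments, which we write out in full, so the proof assumes no smoothing theorem, PAC-Bayes theorem, or concentration inequality.

## 2 RELATED WORK

We review the known proofs of each ingredient and identify what we borrow.

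**Randomized Smoothing** Cohen et al. (2019) derived the tight Gaussian certificate from the lemma of Neyman and Pearson (1933). Other proofs use derivatives of the smoothed classifier (Salman et al., 2019; Yang et al., 2020) or a reduction to one dimension (Levine et al., 2020). Our Lemma 1 is the Neyman–Pearson argument of Cohen et al. (2019) in condensed form, and we claim no novelty for it.

**PAC-Bayes Bounds** The change-of-measure argument we use is standard (McAllester, 1999; Seeger, 2002), and our version follows Maurer (2004). Maurer also obtained the constant $2\sqrt n$ for $n\ge8$. Germain et al. (2015, Lemma 19) covered the remaining values by computation. The recent exposition of Seldin (2025) likewise proceeds through Stirling's formula. In universal coding, Willems et al. (1995) proved a pointwise bound on the Krichevsky–Trofimov mixture that gives (1), for all $n$, after summation.

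**Exact Formulas For The Binomial Sum** The identity $\xi_n=\sum_{j=0}^n n!/((n-j)!\,n^j)$ is known. Younsi (2012) deduced it from an Abel-type identity, and Prodinger (2013) from the tree function and Cauchy's integral formula. Agrawal (2020) proved it by induction, differentiation, and coefficient extraction, and Guo and Richardson (2021) treated the multinomial case. The telescoping sum we use also appears in the notes of Younsi and Prodinger, where it serves to prove an identity conjectured by Lacasse.

**The Binomial Transition Matrix** The matrix in our proof is the Wright–Fisher transition matrix, or equivalently the Bernstein operator. Its triangular form and eigenvalues are classical (Feller, 1951; Cooper and Waldron, 2000). Our contribution is to derive (1) by identifying $\xi_n$ with its trace and squaring that trace. We are not aware of an earlier proof along these lines.

## 3 AN ELEMENTARY DERIVATION OF THE ADVERSARIAL RISK BOUND

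Section 3.1 fixes the notation. Section 3.2 states the theorem, outlines the argument, and compares it with earlier ones. The complete proof is in Appendix A.

### 3.1 Problem Setting

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ and $\mathcal Y$ is a finite set of at least two classes. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ consists of $n\ge1$ independent draws from $P$. Each parameter $W\in\mathcal W$ defines a classifier $h(W;\cdot):\mathbb R^d\to\mathcal Y$, with $h$ jointly measurable. We write $\mathcal M(\mathcal W)$ for the probability measures on $\mathcal W$.

For $\sigma>0$ and $\epsilon\sim\mathcal N(0,\sigma^2I)$, the smoothed classifier is

$$g(W;x):=\arg\max_{c\in\mathcal Y}\Pr(h(W;x+\epsilon)=c),$$

with ties broken by any fixed measurable rule. For an attack radius $R>0$, its 0-1 loss and adversarial loss are

$$\ell(x,y,W):=\mathbb I(g(W;x)\ne y),\qquad \ell_{\rm adv}(x,y,W):=\max_{\|\tilde x-x\|_2<R}\ell(\tilde x,y,W).$$

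Given a loss $\ell'$ and $Q\in\mathcal M(\mathcal W)$, the population and empirical risks are

$$L(Q,\ell'):=\mathbb E_{W\sim Q}\,\mathbb E_{(x,y)\sim P}\,\ell'(x,y,W),\qquad \widehat L(Q,S,\ell'):=\mathbb E_{W\sim Q}\,\frac1n\sum_{i=1}^n\ell'(x_i,y_i,W).$$

We only ever bound $\ell_{\rm adv}$ pointwise by a measurable loss, so $L(Q,\ell_{\rm adv})$ may be read as an outer expectation.

As usual, $\mathrm{KL}(Q\|Q^0):=\mathbb E_Q\ln\frac{dQ}{dQ^0}$ if $Q\ll Q^0$, and it is infinite otherwise. For $q,p\in[0,1]$ and $b\in[0,\infty]$, put

$$\mathrm{KL}(q,p):=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},\qquad \mathrm{KL}^{-1}(q,b):=\sup\{p\in[0,1]:\mathrm{KL}(q,p)\le b\}.$$

We use the conventions $0\ln(0/v)=0$ for $v\ge0$, and $0^0=1$. Finally, $\Phi$ is the standard normal distribution function, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$.

### 3.2 The PAC-Bayesian Bound For Smoothed Classifiers

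The bound uses a loss that counts every uncertified point as an error.

**Definition 1** (Robust Loss; Mustafa et al., 2024)**.** Fix measurable functions $\overline p_{W,x}$ and $\underline p_{W,x}$ of $(W,x)$ satisfying

$$\Pr\big(h(W;x+\epsilon)=g(W;x)\big)\ \ge\ \overline p_{W,x}\ \ge\ \underline p_{W,x}\ \ge\ \max_{c\ne g(W;x)}\Pr\big(h(W;x+\epsilon)=c\big). \tag{2}$$

Call $(W,x)$ *certified* if $\Phi^{-1}(\overline p_{W,x})-\Phi^{-1}(\underline p_{W,x})\ge 2R/\sigma$, where the difference is zero when the two bounds coincide. The robust loss $\tilde\ell(x,y,W)$ equals $\ell(x,y,W)$ if $(W,x)$ is certified, and $1$ otherwise.

We can now state Theorem 1 of Mustafa et al. (2024).

**Theorem 1** (Main Result)**.** *Fix a prior $Q^0\in\mathcal M(\mathcal W)$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $Q\in\mathcal M(\mathcal W)$ satisfies*

$$L(Q,\ell_{\rm adv})\le \mathrm{KL}^{-1}\left(\widehat L(Q,S,\tilde\ell),\ \frac{\mathrm{KL}(Q\|Q^0)+\ln\frac{2\sqrt n}{\delta}}{n}\right). \tag{3}$$

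The proof gives (3) with $\sqrt{3n+1}$ in place of $2\sqrt n$. This gain is incidental, as Maurer's estimate $e^{1/(12n)}\sqrt{\pi n/2}+2$ is smaller still for large $n$.

The argument has three steps. First, a comparison with a half-space shows that $g(W;\cdot)$ is constant on the attack ball around a certified point, so $\ell_{\rm adv}\le\tilde\ell$.

Second, the number of training errors under $\tilde\ell$ is binomial for each fixed $W$, which leads to the sum $\xi_n$. This sum is the trace of the matrix whose $i$-th row is the distribution $\mathrm{Bin}(n,i/n)$. The matrix preserves the degree of polynomials, so its eigenvalues $a_j=\prod_{m<j}(1-m/n)$ can be read off from leading coefficients. They lie in $[0,1]$ and satisfy $\sum_j ja_j=n$, which forces $(\sum_ja_j)^2\le3n+1$.

Third, Jensen's inequality transfers the resulting bound from the prior to all posteriors.

**Comparison To Related Work** Table 1 lists what each route to (1) requires. The first two routes estimate every summand analytically. The third evaluates the sum with combinatorial or analytic machinery and leaves the result to be estimated. In our proof, the evaluation is one application of linearity of expectation, and the estimate is one line.

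| Route | Tools | Outcome |
|---|---|---|
| Maurer (2004); Germain et al. (2015) | Stirling's formula with explicit remainder; comparison of a sum with $\int_0^1 dt/\sqrt{t(1-t)}$; numerical evaluation | (1), with $n<8$ checked separately |
| Willems et al. (1995) | Krichevsky–Trofimov mixture; monotonicity of a normalized likelihood ratio, proved by calculus | (1) for all $n$ |
| Younsi (2012); Prodinger (2013); Agrawal (2020) | Abel-type identity; contour integration; or induction with differentiation | Exact formula for $\xi_n$ |
| This work | Trace of a triangular matrix; one telescoping sum | Exact formula, and (1) for all $n$ |

Table 1: Routes to the constant in Theorem 1.

## A PROOF OF THEOREM 1

We restate the theorem with the constant that the argument produces. Since $3n+1\le4n$, this form implies (3).

**Theorem 2** (Theorem 1, restated)**.** *Fix $Q^0\in\mathcal M(\mathcal W)$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every $Q\in\mathcal M(\mathcal W)$ satisfies*

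$$L(Q,\ell_{\rm adv})\le L(Q,\tilde\ell)\le \mathrm{KL}^{-1}\left(\widehat L(Q,S,\tilde\ell),\ \frac{\mathrm{KL}(Q\|Q^0)+\ln\frac{\sqrt{3n+1}}{\delta}}{n}\right). \tag{4}$$

*Proof.* We follow the three steps of Section 3.2.

**Step 1: Certified Points Are Robust.** Let $Z\sim\mathcal N(0,I)$ in $\mathbb R^d$.

**Lemma 1.** *Let $A\subset\mathbb R^d$ be measurable, $t\in\mathbb R$, $v\in\mathbb R^d$, and $r=\|v\|_2$. If $\Pr(Z\in A)>\Phi(t+r)$, then $\Pr(Z+v\in A)>\Phi(t)$.*

*Proof.* We may assume $r>0$. The law of $Z+v$ has density $\rho(z)=e^{\langle z,v\rangle-r^2/2}$ with respect to that of $Z$. With $\lambda=e^{rt+r^2/2}$, the half-space

$$H=\{z:\rho(z)\le\lambda\}=\{z:\langle z,v\rangle\le r(t+r)\}$$

satisfies $\Pr(Z\in H)=\Phi(t+r)$ and $\Pr(Z+v\in H)=\Phi(t)$. Both on and off $H$, we have $(\mathbb I_A-\mathbb I_H)(\rho-\lambda)\ge0$. Integrating against the law of $Z$ gives

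$$\Pr(Z+v\in A)-\Phi(t)\ \ge\ \lambda\big(\Pr(Z\in A)-\Phi(t+r)\big)>0.\qquad\square$$

Let $(W,x)$ be certified and $\|\tilde x-x\|_2<R$. Put $v=(\tilde x-x)/\sigma$ and $r=\|v\|_2$. Since $2r<2R/\sigma$, there is a real $t$ with

$$\Phi^{-1}(\underline p_{W,x})<t-r\le t+r<\Phi^{-1}(\overline p_{W,x}).$$

Write $A_c=\{z:h(W;x+\sigma z)=c\}$ and $c^*=g(W;x)$. For every $c\ne c^*$, (2) gives

$$\Pr(Z\in A_{c^*})>\Phi(t+r),\qquad \Pr(Z\notin A_c)>1-\Phi(t-r)=\Phi(-t+r).$$

Applying Lemma 1 to $A_{c^*}$ with $t$, and to the complement of $A_c$ with $-t$, yields

$$\Pr\big(h(W;\tilde x+\epsilon)=c^*\big)>\Phi(t)>\Pr\big(h(W;\tilde x+\epsilon)=c\big).$$

Hence $g(W;\tilde x)=c^*$, so $\ell_{\rm adv}=\ell=\tilde\ell$ at certified points. At all other points $\tilde\ell=1$. This proves the first inequality in (4).

**Step 2: The Exponential Moment Is A Trace.**

**Lemma 2.** *If $n\ge1$, $\mu\in[0,1]$, and $B\sim\mathrm{Bin}(n,\mu)$, then $\mathbb E\,e^{n\mathrm{KL}(B/n,\,\mu)}\le\sqrt{3n+1}$.*

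*Proof.* If $\mu\in\{0,1\}$, the expectation is $1$. Otherwise, the powers of $\mu$ and $1-\mu$ cancel in each term, and the expectation equals the sum $\xi_n$ in (1). Thus it is the trace of the matrix

$$M_{ik}=\binom nk\Big(\frac in\Big)^k\Big(1-\frac in\Big)^{n-k},\qquad 0\le i,k\le n.$$

This matrix acts on functions $f:\{0,\dots,n\}\to\mathbb R$ by $(Mf)(i)=\mathbb Ef(B_i)$, where $B_i\sim\mathrm{Bin}(n,i/n)$. Identify these functions with the polynomials of degree at most $n$, and take the basis $f_j(k)=\binom kj$ for $0\le j\le n$. The leading term of $f_j$ is $k^j/j!$.

Since $\binom{B_i}{j}$ counts the sets of $j$ trials that all succeed,

$$(Mf_j)(i)=\binom nj\Big(\frac in\Big)^j=a_j\,\frac{i^j}{j!},\qquad\text{where}\quad a_j:=\prod_{m=0}^{j-1}\Big(1-\frac mn\Big).$$

So $Mf_j-a_jf_j$ is a combination of $f_0,\dots,f_{j-1}$. In this basis $M$ is triangular with diagonal $a_0,\dots,a_n$, and therefore $\xi_n=\sum_{j=0}^na_j$.

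By definition, $a_0=1$ and $a_{n+1}=0$. For $0\le j\le n$ we also have $0\le a_j\le1$ and $ja_j=n(a_j-a_{j+1})$. Consequently,

$$\xi_n^2=\sum_{j=0}^na_j^2+2\sum_{j=0}^na_j\sum_{i<j}a_i\ \le\ (n+1)+2\sum_{j=0}^nja_j=(n+1)+2n.\qquad\square$$

**Step 3: From The Prior To All Posteriors.** For $W\in\mathcal W$, put

$$\hat\mu_W=\frac1n\sum_{i=1}^n\tilde\ell(x_i,y_i,W),\qquad \mu_W=\mathbb E_{(x,y)\sim P}\,\tilde\ell(x,y,W),\qquad D_W=n\,\mathrm{KL}(\hat\mu_W,\mu_W).$$

The loss $\tilde\ell$ takes values in $\{0,1\}$, so $n\hat\mu_W\sim\mathrm{Bin}(n,\mu_W)$. By Lemma 2, Tonelli's theorem, and Markov's inequality, with probability at least $1-\delta$,

$$\mathbb E_{W\sim Q^0}\,e^{D_W}\le\frac{\sqrt{3n+1}}{\delta}. \tag{5}$$

This event does not involve $Q$. Fix a sample satisfying (5), and take any $Q$. If $\mathrm{KL}(Q\|Q^0)=\infty$, the right side of (4) is $1$ and there is nothing to prove. Otherwise, let $\varphi=dQ/dQ^0$. Apply Jensen's inequality first to the jointly convex function $\mathrm{KL}(\cdot,\cdot)$ and then to the logarithm:

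$$\begin{aligned}
n\,\mathrm{KL}\big(\widehat L(Q,S,\tilde\ell),L(Q,\tilde\ell)\big)-\mathrm{KL}(Q\|Q^0)
&\le \mathbb E_{W\sim Q}\ln\frac{e^{D_W}}{\varphi(W)}\\
&\le \ln\mathbb E_{W\sim Q}\frac{e^{D_W}}{\varphi(W)}
\ \le\ \ln\mathbb E_{W\sim Q^0}\,e^{D_W}.
\end{aligned}$$

Together with (5) and the definition of $\mathrm{KL}^{-1}$, this gives the second inequality in (4). $\blacksquare$

## B BACKGROUND RESULTS

We record two standard properties of the binary divergence. Only the first is used in Appendix A.

**Convexity** For $u,v\ge0$, we have $u\ln(u/v)=\sup_{s\in\mathbb R}(us+u-ve^s)$. Hence $\mathrm{KL}(\cdot,\cdot)$ is a supremum of affine functions, and Jensen's inequality applies to it on all of $[0,1]^2$, including the boundary.

**Monotonicity** The function $\mathrm{KL}^{-1}(\cdot,b)$ is nondecreasing. Indeed, let $q\le q'$ and $\mathrm{KL}(q,p)\le b$. Either $p\le q'\le\mathrm{KL}^{-1}(q',b)$, or $q\le q'<p$ and convexity gives $\mathrm{KL}(q',p)\le\mathrm{KL}(q,p)\le b$. In both cases $p\le\mathrm{KL}^{-1}(q',b)$.

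It follows that nothing is lost by fixing $\overline p$ and $\underline p$ before the sample is drawn. Taking them to be the exact probabilities in (2) gives the pointwise smallest robust loss. On the event where (3) holds for that choice, it holds for every choice satisfying (2), including choices that depend on $S$ and $Q$.
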